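# Smart Lotteries with Large Schools: Sharp Limits and Lasting Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart lottery replaces Deferred Acceptance (DA) with random tie-breaking by a lottery over stable matchings that every student weakly prefers in the sense of stochastic dominance. We study which of its gains survive when schools are large.

With $n$ students, $m\le n/2$ schools, and arbitrary preferences, priorities and capacities, a dominating lottery assigns $O(\sqrt{mn\log(n/m)})$ additional students in expectation. If students apply independently with a common probability drawn uniformly from $[1/2,1]$, the bound falls to $O(m\log(n/m))$. For $m\ge3$ and large $n/m$, ex-post stable lotteries attain both orders.

Gains in rank behave differently. Fix the schools and their priority orders over finitely many groups of students. If these orders coincide, the gain per student vanishes as the market grows. Otherwise there is an open set of large economies in which stable improvement cycles gain almost nothing, while a smart lottery moves almost half of the students to their first choice. The share is almost one if two schools rank two groups oppositely.

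Without priorities, we bound the gain per student by $\sqrt{6m/n}$, which is the right order. Finally, if lists are independent and end at each position with probability bounded away from zero, strategy-proof improvements of DA have vanishing gains whenever $m=o(n)$.

## 1 Introduction

When schools have coarse priorities, ties are usually broken by lottery before DA is run. The resulting efficiency loss can be repaired at two points. Erdil and Ergin [8] repair it after the draw, by resolving stable improvement cycles. Aziz, Biró, Csáji and Demeulemeester [2] repair it before the draw. Their mechanism PIRMES finds the lottery over weakly stable matchings that has the lowest average rank among those that stochastically dominate the DA lottery.

Aziz et al. prove that this problem is hard, and their experiments show that solving it can gain considerably more than stable improvement cycles do. They do not bound these gains. In particular, their results leave open whether the advantage over ex-post methods is a feature of small schools.

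There is good reason to expect so. Without priorities, the difference between ex-ante and ex-post efficiency disappears as capacities grow [5, 12]. We show that the expectation is correct for the number of assigned students, under all priorities, and we find the exact order. For the schools that students receive, it fails under every priority rule except a single common order.

**Example 1.** There are two schools, $s$ with capacity 89 and $t$ with capacity 110. Quantities are in units large enough that we can ignore lottery fluctuations.

| Students | Number | List | Priority at |
|---|---|---|---|
| $K$ | 100 | $t\succ s$ | $s$ |
| $J$ | 100 | $t$ | neither |
| $D$ | 90 | $s\succ t$ | $t$ |

Under DA, school $t$ takes all of $D$ and splits its other 20 seats evenly between $K$ and $J$. School $s$ takes 89 of $K$, and one unit of $K$ is unassigned. The $K$-students at $s$ would like to swap with the $D$-students, but the unassigned $K$-students block every such swap. Hence there is no stable improvement cycle.

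Now consider the following lottery over two weakly stable outcomes. Students in the same row above are treated symmetrically.

| Probability | At $t$ | At $s$ | Unassigned |
|---|---|---|---|
| $10/11$ | $100K+9J+1D$ | $89D$ | $91J$ |
| $1/11$ | $20J+90D$ | $89K$ | $11K+80J$ |

Nobody's risk of being unassigned has changed. The bad luck of $K$ has been pooled in one rare outcome, and in the other outcome all 89 swaps take place. The gain is proportional to the size of the market.

### Contributions

**Assigning more students.** In every market with $n\ge 2m$, a lottery that dominates DA assigns at most $5\sqrt{mn\ln(n/m)}$ additional students (Theorem 1). With uncertain enrollment, it gains only logarithmically many students per school (Theorem 2). Both bounds have matching examples, including their logarithms.

**Assigning students to better schools.** We give general conditions under which an *unstable* Pareto improvement with few objectors can be carried out, with probability close to one, by an ex-post *stable* lottery (Theorem 3). This yields a characterization. For fixed schools and priority groups, smart lotteries keep a first-order advantage over stable ex-post improvements in some large economies if and only if the priority orders are not all equal (Theorem 4). Without priorities we obtain the sharp rate for any number of schools (Theorem 5).

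**Incentives.** Suppose that lists are independent and can end at every position with probability bounded away from zero. Then the gain per student of any mechanism that dominates DA is at most a constant times the incentive to misreport, plus a term that vanishes when $m=o(n)$ (Theorem 6).

## 2 Related Work

Bogomolnaia and Moulin [4] showed that Random Serial Dictatorship (RSD) can be stochastically dominated. Manea [13] showed that this happens at almost every profile when there are many objects of unit capacity. For a fixed set of objects with growing capacities, Che and Kojima [5] proved that the inefficiency vanishes, and Liu and Pycia [12] extended this to a wide class of mechanisms. Theorem 4(a) is a quantitative form of their conclusion, included to complete the characterization. Vijaykumar [18] proved that RSD cutoffs concentrate when the number of schools grows. Theorem 5 bounds the available welfare gain directly.

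Kesten and Ünver [11] introduced ex-ante stability. Aziz et al. [2] show by example that ex-post stable lotteries can do better. The closest precedent for our Example 1 is a six-student example due to Kitahara, reported by Okumura [17]. There, a symmetrized constrained-efficient matching is improved by letting two identical students win or lose a tie together. The idea of pooling is already present in that example. We add a general theorem, exact domination of the finite DA lottery, robustness to perturbations, and the characterization of priority rules.

Abdulkadiroğlu, Pathak and Roth [1] proved that no strategy-proof mechanism Pareto-improves DA with a fixed tie-breaking. Erdil [7] showed that the ex-ante analogue is false, and that a strategy-proof improvement must assign more students. Basteck and Ehlers [3] study how little waste a strategy-proof mechanism can have. Csáji and Pejó [6] give strategy-proof improvements of RSD when all objects are acceptable. Theorem 6 combines the truncation argument of [1, 7] with our bounds on additional assignments.

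Lemma 3 adapts the exponential steepness inequality of percolation theory [9, Section 2.5] to students who carry lottery numbers. The proofs of Lemmas 3 and 4 use Marton's coupling method [14].

## 3 Preliminaries

A market has a set $N$ of $n$ students and a set $S$ of $m$ schools. School $s$ has capacity $c_s\ge1$ and a weak priority order. Student $i$ has a strict list $\succ_i$ of acceptable schools, followed by the option $\varnothing$ of being unassigned. In a *walk-zone market*, each school gives one level of priority to some students, and each student has priority at no more than one school.

A matching $M$ is *weakly stable* if, whenever $s\succ_i M(i)$, school $s$ is full and all its students have priority at least that of $i$. A *random matching* is a convex combination of matchings. By the Birkhoff–von Neumann theorem, any assignment probabilities that respect lists and capacities define one. It is *ex-post stable* if it is a convex combination of weakly stable matchings.

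A random matching $q$ is *ex-ante stable* if, whenever $i$ has positive probability of an outcome worse than $s$, the expected load of $s$ is $c_s$ and every $j$ with $q(j,s)>0$ has priority at least that of $i$. Every weakly stable matching is ex-ante stable. Every decomposition of an ex-ante stable $q$ consists of weakly stable matchings, so such a $q$ is ex-post stable.

Throughout, $p$ denotes the *DA lottery*. Students draw independent uniform numbers in $[0,1]$, all ties are broken in favor of smaller numbers, and student-proposing DA is run.

Let $q_i(k)$ be the probability under $q$ that $i$ receives one of her first $k$ listed schools. We write $q\unrhd p$ if $q_i(k)\ge p_i(k)$ for all $i$ and $k$. Let $|q|$ be the expected number of assigned students, and define

$$W=\max_{q\unrhd p}\big(|q|-|p|\big),\qquad g_i=\max_{k\ge0}\big(q_i(k)-p_i(k)\big),\qquad G(q,p)=\sum_i g_i .$$

No stability is required in the definition of $W$. The number $g_i$ is the supremum of $i$'s gain in expected utility, over utilities in $[0,1]$ consistent with her list.

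We use the following standard fact.

**Lemma 1.** *Fix the lottery numbers. Adding one student lowers the DA load of no school, and raises the total load by at most one.*

*Proof.* The outcome of DA does not depend on the order of proposals [16], so let the new student enter last. She starts one rejection chain, which ends when a vacant seat is taken or a list is exhausted. ∎

## 4 Theoretical Results

The proofs of the lower bounds in Theorems 1 and 2, and of Theorem 4(a), are in Appendix A.

### 4.1 Assigning More Students

**Theorem 1.** *In every market with $n\ge2m$,*
$$W\le5\sqrt{mn\ln(n/m)}.$$
*Conversely, for $m\ge3$ and $n/m$ above an absolute constant, some walk-zone market has an ex-post stable $q\unrhd p$ with $|q|-|p|=\Omega(\sqrt{mn\ln(n/m)})$.*

The lower bound needs demand to be finely tuned to capacity. To rule this out, say that enrollment is *$\beta$-uncertain* if $\lambda$ is drawn uniformly from $[1-\beta,1]$ and each student then applies independently with probability $\lambda$. Lists, priorities and capacities remain arbitrary. Both $p$ and its improvement are computed after the applicants are known.

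**Theorem 2.** *If enrollment is $\beta$-uncertain and $m/n\le\beta\le1$, then*
$$\mathbb E\,W\le\frac m\beta\Big(1+\ln\frac{\beta n}m\Big).$$
*Conversely, for $\beta=1/2$, $m\ge3$ and $n/m$ above an absolute constant, there is a walk-zone market in which ex-post stable improvements assign $\Omega(m\ln(n/m))$ additional students in expectation.*

We first show that only a school that is sometimes full and sometimes has vacancies can contribute to $W$. Let $V_s$ be the number of vacancies at $s$ under DA.

**Lemma 2.** *Let $F\subseteq S$. Let $N_1$ be the set of students who list a school outside $F$, and let $s_i$ be the best such school for $i\in N_1$. Then*
$$W\le\sum_{s\in F}\mathbb E\,V_s+\sum_{i\in N_1}\Pr[s_i\text{ is full}].$$

*Proof.* Let $q\unrhd p$. For $i\in N_1$, let $U_i\subseteq F$ be the set of schools she prefers to $s_i$. Then $q(i,U_i)\ge p(i,U_i)$, so she releases at most $p(i,F\setminus U_i)$ seats in $F$. Students outside $N_1$ can only be assigned to $F$. Their total assignment probability therefore rises by at most
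$$\sum_{s\in F}\mathbb E\,V_s+\sum_{i\in N_1}p(i,F\setminus U_i).$$
The assignment probability of $i\in N_1$ rises by at most $p(i,\varnothing)$. Finally, if DA gives $i$ either $\varnothing$ or a school in $F\setminus U_i$, then $s_i$ has rejected her and is full. ∎

Next we show that a school that has some chance of being full loses its vacancies quickly as demand grows. Let $P_\lambda$ be the law under which each student is independently absent with probability $1-\lambda$, and otherwise has a uniform number. Put
$$f_s(\lambda)=P_\lambda[V_s=0],\qquad v_s(\lambda)=\mathbb E_\lambda V_s .$$
The function $f_s$ is a polynomial with $f_s(0)=0$, and it is nondecreasing by Lemma 1. We also write $\Phi(a,b)=a\ln(a/b)-a+b\ge0$.

**Lemma 3.** *If $f_s(\lambda_0)>0$, then*
$$\int_{\lambda_0}^1v_s(\lambda)\frac{d\lambda}{\lambda}\le\ln\frac1{f_s(\lambda_0)}.$$

*Proof.* Let $Y=(Y_1,\dots,Y_n)$ have the law $P_{\lambda_0}$ conditioned on $V_s=0$. Each $Y_i$ is a number or the symbol "absent". Let $\psi_i$ be the density on $[0,1]$, of mass at most one, of $Y_i$ given $Y_1,\dots,Y_{i-1}$.

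The relative entropy of $Y$ with respect to $P_{\lambda_0}$ is $\ln(1/f_s(\lambda_0))$. Apply the chain rule and drop the nonnegative $\Phi$-terms for absence. This gives
$$\sum_i\mathbb E\int_0^1\Phi(\psi_i(u),\lambda_0)\,du\le\ln\frac1{f_s(\lambda_0)}.\tag{1}$$

Generate $X\sim P_\lambda$ together with $Y$, one student at a time, coupling $X_i$ and $Y_i$ maximally given the past. Call $i$ a *mismatch* if she is present in $Y$ and $X_i\ne Y_i$. This has conditional probability $\int(\psi_i-\lambda)_+$.

We obtain $X$ from $Y$ by deleting the mismatches and then adding students. Since $s$ is full in $Y$, Lemma 1 gives
$$v_s(\lambda)\le\sum_i\mathbb E\int_0^1(\psi_i(u)-\lambda)_+\,du.$$
The integral $\int_{\lambda_0}^\infty(a-\lambda)_+\,d\lambda/\lambda$ equals $\Phi(a,\lambda_0)$ if $a\ge\lambda_0$, and is zero otherwise. Integrating over $\lambda$ and using (1) proves the lemma. ∎

*Proof of the upper bound in Theorem 2.* Let $\delta=m/(\beta n)$ and $F(\lambda)=\{s:f_s(\lambda)\ge\delta\}$. Given $\lambda$, apply Lemma 2 with this set to each realized market and average:
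$$\mathbb E[W\mid\lambda]\le\sum_{s\in F(\lambda)}v_s(\lambda)+\delta n.$$
For each school that belongs to some $F(\lambda)$, apply Lemma 3 at the smallest such $\lambda$. The school contributes at most $\ln(1/\delta)$ to the integral over $\lambda$. Since $\lambda$ has density $1/\beta$, we get $\mathbb E\,W\le(m/\beta)\ln(1/\delta)+\delta n$, as claimed. ∎

When every student applies, we create the extra demand by copying students.

**Lemma 4.** *Let $0<\varepsilon\le1$ and $f_s(1)>0$. Independently with probability $\varepsilon$, give each student a copy with the same list and priorities and an independent number. In the enlarged market, $s$ has at most $(3/\varepsilon)\ln(1/f_s(1))$ expected vacancies.*

*Proof.* Define $Y$ and $\psi_i$ as before, with $\lambda_0=1$. Given the past, let $\phi$ be $\psi_i$ clipped to the interval $[1-\varepsilon/2,1+\varepsilon/2]$.

Draw independent uniform variables $X_i,X_i',\xi_i$. Student $i$ has number $X_i$. Her copy has number $X_i'$ and is present if $\xi_i\le\varepsilon$. Let $Z_i=X_i'$ if $\xi_i\le\phi(X_i')-\phi(X_i)$, and let $Z_i=X_i$ otherwise. Thus $Z_i$ is always the number of $i$ or of a copy who is present. Its density at $u$ is
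$$1-\int(\phi(w)-\phi(u))_+\,dw+\int(\phi(u)-\phi(w))_+\,dw=1+\phi(u)-\int\phi.$$
This density is within total variation distance $\int|\psi_i-\phi|$ of $\psi_i$. We can therefore draw $Y_i$ so that $Y_i\ne Z_i$ with at most this conditional probability.

Outside the clipping interval, the slope of $\Phi(\cdot,1)$ has absolute value at least $\ln(1+\varepsilon/2)\ge\varepsilon/3$. Hence $|\psi_i-\phi|\le(3/\varepsilon)\Phi(\psi_i,1)$. By Lemma 1, the number of vacancies at $s$ in the enlarged market is at most the number of $i$ with $Y_i\ne Z_i$. Now apply (1). ∎

*Proof of the upper bound in Theorem 1.* Take $F=\{s:f_s(1)\ge m/n\}$. By Lemma 1, the copies fill at most $\varepsilon n$ vacancies in expectation. Lemmas 2 and 4 give
$$W\le\varepsilon n+\frac{3m}{\varepsilon}\ln\frac nm+m.$$
This also holds for $\varepsilon>1$, because $W\le n$. The best $\varepsilon$ gives $2\sqrt{3mn\ln(n/m)}+m$, which is at most the stated bound when $n\ge2m$. ∎

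### 4.2 Assigning Students to Better Schools

Partition the students into *types*, so that students of one type have the same list and are tied at every school. For a matching $M$, let $\overline M$ be the random matching obtained by permuting each type uniformly at random. If $M$ is the DA outcome, then $p=\mathbb E\,\overline M$ by symmetry.

Let $M$ be weakly stable and let $M'$ Pareto-dominate it. The matching $M'$ need not be stable; it might come from Efficiency-Adjusted DA [10], for example. Call $i$ an *objector* if some school $s\succ_iM(i)$ has, under $M'$, a student of lower priority than $i$.

One objector who stays in place makes $M'$ unstable. The next theorem shows that a small group of objectors has only a small effect on a lottery, provided that ties link the schools.

**Theorem 3.** *Suppose there are $b\ge1$ objectors, and that the following hold for some $0<r<1/2$.*

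1. *Every objector has the same outcome in $M$ and $M'$.*
2. *In each type, the number of objectors is at most $r$ times the number of non-objectors.*
3. *The following graph on $S\cup\{\varnothing\}$ is connected. Join two vertices if some type has at least $b/r$ non-objectors at each of them under $M$. Also join $s$ to $\varnothing$ if $s$ has at least $b/r$ vacancies under $M$.*

*Then $(1-\alpha)\overline M+\alpha\overline{M'}$ is ex-post stable for $\alpha=\frac{1-2r}{1+2r}$.*

*Proof.* Let $x(\tau,s)$ and $x'(\tau,s)$ count the students of type $\tau$ at $s\in S\cup\{\varnothing\}$ under $M$ and $M'$. We identify such a table, also when it is fractional, with the random matching that divides each row equally among its students.

Every student who moves enters a school that is full under $M$. So no column sum increases, and $x$ and $x'$ have the same column sums.

Call a cell $(\tau,s)$ *objecting* if a student of type $\tau$ with $M(i)=s$ would be an objector. A student who moves up from a non-objecting cell arrives in a non-objecting cell. By condition 1, $x'=x$ on objecting cells.

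We construct a change $d$ of the table $x$, with zero row sums, in two steps. First, empty the objecting cells and spread their mass proportionally over the other cells of the same row. By condition 2, each of those cells grows by at most $r$ times its value. The resulting changes of column sums add up to zero, and their total over any set of columns is at most $b$ in absolute value.

Second, take a spanning tree of the graph in condition 3, and the flow on it that cancels these changes. On an edge given by a type, carry out the flow by shifting mass between the two cells of that type. On an edge given by vacancies, do nothing, so that the load of that school changes by at most $b$. The net flow into a vertex along any set of its tree edges is the total imbalance of the corresponding subtrees. Hence this step changes each cell that it uses by at most $b$, which is at most $r$ times that cell's value in $x$.

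Altogether, $d=-x$ on objecting cells and $|d|\le2rx$ on all other cells. Define
$$y=x+d+(1-2r)(x'-x),\qquad y'=x-\frac d{2r}.$$
Both tables are nonnegative and have the correct row sums. Both respect capacities and fill every school that is full under $M$.

The support of $y'$ is contained in that of $x$, so $y'$ is ex-ante stable.

The table $y$ vanishes on objecting cells, and its support is contained in that of $x+x'$. Suppose that $y(\tau,s')>0$ and that type $\tau$ prefers $s$ to $s'$. Some non-objector $i$ of type $\tau$ is at $s'$ under $M$ or $M'$, so $s\succ_iM(i)$. By stability of $M$, school $s$ is full and its students under $M$ have priority at least that of $i$. So do its students under $M'$, because $i$ does not object. Hence $y$ is ex-ante stable.

Finally, $(y+2ry')/(1+2r)=x+\alpha(x'-x)$. ∎

We now let the market grow. A *priority rule* consists of a fixed set of schools, a finite set of student groups, and a weak order of the groups at each school. A type is a group together with a list. An *economy* specifies a mass $\mu_\tau\ge0$ for each type and a capacity $\gamma_s>0$ for each school. At scale $z$, it has $\lfloor z\mu_\tau\rfloor$ students of type $\tau$ and $\lfloor z\gamma_s\rfloor$ seats at $s$.

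A *stable ex-post improvement* of $p$ replaces each DA outcome by a weakly stable matching that is at least as good for every student. This covers every way of selecting stable improvement cycles.

**Theorem 4.** *Fix a priority rule.*

*(a) If all schools have the same order, then $G(q,p)\le5m^2\sqrt{n\ln n}$ in every market with $n\ge2$ and for every $q\unrhd p$.*

*(b) Otherwise, for every $\varepsilon>0$ there is a nonempty open set of economies, with all types present, in which the following hold at all sufficiently large scales.*

- *Some ex-post stable $q\unrhd p$ gives at least $(\frac12-\varepsilon)n$ more first choices than $p$ in expectation. If two schools rank two groups in opposite strict orders, this improves to $(1-\varepsilon)n$.*
- *Every stable ex-post improvement $q$, and every ex-ante stable $q\unrhd p$, satisfies $G(q,p)\le\varepsilon n$.*

*Proof of (b).* There are schools $s,t$ and groups $H,L$ such that $H$ lies in the class immediately above $L$ at $s$, and $L\succsim_tH$. Otherwise, by transitivity, every strict comparison at one school would hold at all schools, and the orders would coincide. If $s$ and $t$ rank two groups oppositely, connect these groups by a chain through consecutive classes at $s$. Some step of the chain is strictly reversed at $t$, so we may then take $L\succ_tH$.

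*The economies.* Let $r>0$ be sufficiently small, and put $\eta=r^4$ and $\zeta=r^8$. Use three types:

| Type | Group | List | Mass |
|---|---|---|---|
| $K$ | $H$ | $t\succ s$ | $1$ |
| $J$ | $H$ | $t$ | $r$ |
| $D$ | $L$ | $s\succ t$ | $1$ |

Let $\theta=r/(1+r)$ if $L\succ_tH$, and $\theta=(1+r)/(2+r)$ if $L\sim_tH$. Set $\gamma_t=1+r$ and $\gamma_s=1-\theta-\eta$. Every other school has capacity 1.

Our open set consists of the economies with positive masses that lie at $\ell_1$-distance less than $\zeta$ from this one. Fix one of them. Call a draw *typical* if, for each type and each interval, the share of the type's numbers in the interval is within $\zeta$ of its length. The probability of a typical draw tends to one.

*The DA outcome $M$ of a typical draw.* Rank $K\cup J\cup D$ by the tie-broken priority of $t$. Let $k^*$ be the number of $K$-students outside the first $c_t$ places. By the choice of $\theta$,
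$$k^*=(1-\theta+O(\zeta))z>c_s.$$

Suppose that $s$ holds $j\ge1$ students of $D$. Then it rejects no $K$-student. All of $K\cup J$ and all but $j$ of $D$ apply to $t$, so $t$ rejects at least $k^*-j$ students of $K$. School $s$ then holds at least $k^*$ students, a contradiction. Hence all of $D$ apply to $t$.

The remaining types have $O(\zeta)z$ students in total. Within the class of $H$, school $t$ therefore admits applicants up to number $\theta+O(\zeta)$, and school $s$ admits applicants up to number $1-\eta+O(\zeta)$. Neither school rejects anyone above the class of $H$ or holds anyone below it.

*The smart lottery.* Obtain $M'$ by swapping as many $K$-students at $s$ as possible with $D$-students at $t$. In both cases there are $(1-\theta-\eta+O(\zeta))z$ swaps.

Nobody objects because of $t$. A student who objects because of $s$ ranks above $L$ there and was rejected. She is thus in the class of $H$ at $s$, and her number exceeds $1-2\eta$. So at most a fraction $3\eta$ of each type objects, and $b\le9\eta z$. The unassigned $K$-students object, and no swapping student does. This verifies conditions 1 and 2 of Theorem 3.

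For condition 3, note that $b/r\le9r^3z$. Type $J$ has at least $r^2z/3$ non-objectors at each of $t$ and $\varnothing$. Type $K$ has at least $rz/3$ non-objectors at each of $t$ and $s$. Every other school has at least $z/2$ vacancies. So the graph is connected.

Replace $\overline M$ by $(1-\alpha)\overline M+\alpha\overline{M'}$ for typical draws, keep $\overline M$ for all other draws, and take the expectation. The result $q$ is ex-post stable, and $q\unrhd p$ holds exactly. Each swap creates two first choices, $\alpha\ge1-4r$, and $n=(2+O(r))z$. The number of first choices therefore rises by at least $(1-\theta-O(r))n$. This proves the first claim.

*The other improvements.* Let $x$ be either a typical outcome $M$ or $p$ itself, and let $q\unrhd x$ be ex-ante stable. Under $x$, the students of $K\cup J\cup D$ occupy all but $O(\zeta)z$ seats of the two schools they list. Their assignment probabilities can thus rise by only $O(\zeta)z$ in total.

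Under $x$, the expected number of unassigned $K$-students is $(\eta+O(\zeta))z$. So some $K$-student remains unassigned with positive probability under $q$. Ex-ante stability then excludes $D$ from $s$.

Consequently, no student of $K\cup J\cup D$ has a lower probability of $t$ under $q$ than under $x$. These probabilities can also rise by only $O(\zeta)z$ in total. Hence $G(q,x)=O(\zeta)z$.

Taking $x=p$ settles the ex-ante stable case. For a stable ex-post improvement, take $x=M$ and average over draws. Here we use that $G$ is convex and that atypical draws contribute $o(z)$. ∎

In these economies, PIRMES lowers the average rank by at least $\frac12-\varepsilon$. Stable improvement cycles lower it by at most $m\varepsilon$, however they are chosen.

Aziz et al. [2] ask whether welfare gains can be combined with a small worst-case number of unassigned students. The construction shows that large gains can force this number far above its expectation under DA.

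**Observation 1.** *Take the unperturbed economy above with $L\succ_tH$, and append a third school of capacity 1 to the list of $J$. DA leaves $u=(\eta+o(1))z$ students unassigned in expectation. Consider a lottery over weakly stable matchings that dominates $p$ and gives $s$ to the $D$-students with average probability at least $\alpha<1$. Then one of its matchings leaves at least $(1-o(1))u/(1-\alpha)$ students unassigned.*

*Proof.* The DA outcome is as before, except that the rejected $J$-students attend the third school. No weakly stable matching leaves a student of $J$ or $D$ unassigned. If it puts a $D$-student at $s$, it also assigns all of $K$. So with probability at least $\alpha$, everyone is assigned. By Theorem 1, the expected number of unassigned students is still at least $u-o(z)$. ∎

Such lotteries exist with $\alpha=1-O(r)$. Theorem 3 applies as before, with $J$ now linking $t$ to the third school.

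### 4.3 Markets without Priorities

When all students are tied everywhere, DA is RSD. Lemma 3 then bounds all gains, with no restriction on the number of schools or their capacities.

**Theorem 5.** *Without priorities, every $q\unrhd p$ satisfies*
$$\sum_ig_i^2\le6m,\qquad\text{and hence}\qquad G(q,p)\le\sqrt{6mn}.$$
*For $2\le m\le n/2$, some market has an ex-post stable $q\unrhd p$ with $G(q,p)=\Omega(\sqrt{mn})$.*

Thus the worst-case gain per student over RSD vanishes if and only if $m=o(n)$.

*Proof.* Let $M$ be the RSD outcome. Define utilities $u_i(s)=\Pr[s\succ_iM(i)]$ and total utility $U(q)=\sum_{i,s}q(i,s)u_i(s)$. We show that
$$\tfrac12\sum_ig_i^2\le U(q)-U(p)\le3m.\tag{2}$$

*The left inequality.* Count $\varnothing$ as the last position of each list. Student $i$ contributes
$$\sum_k\big(p_i(k)-p_i(k-1)\big)\big(q_i(k-1)-p_i(k-1)\big)$$
to $U(q)-U(p)$, and all terms are nonnegative. Let $g_i$ be attained at $k_0$. For $k>k_0$, the second factor is at least $(p_i(k_0)+g_i-p_i(k-1))_+$. The sum is therefore at least $\int_{p_i(k_0)}^1(p_i(k_0)+g_i-w)_+\,dw=g_i^2/2$.

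*The right inequality.* Let student $i$ choose at time $X_i$, her lottery number. Let $T_s$ be the time at which $s$ fills, with $T_s=\infty$ if it never does and $T_\varnothing=\infty$. The students who arrive by time $\lambda$ have law $P_\lambda$, after their numbers are rescaled. So $\Pr[T_s\le\lambda]=f_s(\lambda)$, and $s$ has $v_s(\lambda)$ expected vacancies at time $\lambda$.

Let $f_s^{-i}$ be the function $f_s$ for the market without $i$. Put
$$\pi_s=\int_0^1f_s,\qquad a_{is}=\Pr[T_s<X_i]=\int_0^1f_s^{-i}.$$
Lemma 1 gives $f_s^{-i}\le f_s$. Hence $u_i(s)\le a_{is}\le\pi_s$, and
$$U(q)\le\sum_sc_s\pi_s.\tag{3}$$

The fill probability is affine in each student's probability of being present. Differentiating gives $\lambda f_s'=\sum_i(f_s-f_s^{-i})$, so $\sum_i(\pi_s-a_{is})\le1$. For a listed school $s$ we also have $u_i(s)=a_{is}-\Pr[T_s<X_i,\ M(i)\succ_is]$. Let primes denote an independent run of RSD. Then
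$$U(p)\ge\sum_s(c_s-v_s(1))\pi_s-m-Z,\tag{4}$$
where
$$Z=\sum_i\Pr\big[T_{M'(i)}<X_i,\ M(i)\succ_iM'(i)\big].$$

The event in $Z$ implies both $T_{M'(i)}<X_i$ and $T'_{M(i)}<X_i'$. This pair of conditions is symmetric in the two runs, so
$$Z\le2\sum_i\Pr[T_{M'(i)}<X_i<X_i'].$$
Given the primed run, with $M'(i)=s$, the last probability is $\int_0^{X_i'}f_s^{-i}\le\int_0^{X_i'}f_s$. In expectation, $v_s(\lambda)-v_s(1)$ students take $s$ after time $\lambda$. Therefore
$$Z\le2\sum_s\int_0^1f_s(\lambda)\big(v_s(\lambda)-v_s(1)\big)\,d\lambda.$$
Together with (3) and (4), this gives $U(q)-U(p)\le m+2\sum_s\int_0^1f_sv_s$. By Lemma 3,
$$\int_0^1f_sv_s=\int_0^1f_s'(\lambda_0)\int_{\lambda_0}^1v_s(\lambda)\,d\lambda\,d\lambda_0\le\int_0^1\ln\frac1w\,dw=1.$$
This proves (2). The bound on $G$ follows from the Cauchy–Schwarz inequality.

*Tightness.* Take schools $a,s$ with capacities $2c,c$. Let $2c$ students list $a\succ s$, and let $2c$ students list only $a$. The number of applicants to $s$ is hypergeometric with mean $c$ and variance $\Theta(c)$, so RSD leaves $\Omega(\sqrt c)$ expected vacancies. Instead, give $a$ to a random half of each type, and give $s$ to the rest of the first type. This lottery is ex-post stable, dominates RSD, and fills all seats. Now use $\lfloor m/2\rfloor$ disjoint copies with $c=\lfloor n/(4\lfloor m/2\rfloor)\rfloor$, and pad with empty lists and unlisted schools. ∎

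### 4.4 Strategy-Proofness and the Size of the Gains

Now let the lists be random, independent across students and independent of who applies. Capacities and priorities are fixed and arbitrary. Assume that, for some $\rho>0$, every student's distribution satisfies
$$\Pr[\text{the list is }\ell]\ge\rho\,\Pr[\text{the list begins with }\ell]\quad\text{for all nonempty }\ell.\tag{5}$$
Any fixed distribution with full support satisfies (5) for some $\rho$.

Consider a mechanism that returns some $q\unrhd p$ in every reported market. For a list $\ell'$ beginning with $\ell$, let $Q_i(\ell\mid\ell')$ be the probability that $i$ receives a school in $\ell$, given that she applies and reports $\ell'$ while the others are truthful. Call the mechanism *$\varepsilon$-incentive compatible* if
$$Q_i(\ell\mid\ell')\le Q_i(\ell\mid\ell)+\varepsilon$$
whenever $\ell$ has positive probability. This only limits what a student can gain by appending schools to her list. Every mechanism that is strategy-proof, or ordinally Bayesian incentive compatible, satisfies it with $\varepsilon=0$.

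**Theorem 6.** *Under (5), every $\varepsilon$-incentive compatible mechanism that always returns some $q\unrhd p$ satisfies*
$$\mathbb E\,G(q,p)\le\mathbb E\sum_i\sum_k\big(q_i(k)-p_i(k)\big)\le\frac{\mathbb E\,W+\varepsilon n}{\rho},$$
*where $k$ ranges over the listed positions. For $\varepsilon=0$ and $n\ge2m$, the expected gain per student is thus $O(\rho^{-1}\sqrt{(m/n)\ln(n/m)})$ if everyone applies. It is $O(\rho^{-1}(m/n)\ln(n/m))$ if enrollment is $\frac12$-uncertain.*

The middle expression is the total improvement in rank, when $\varnothing$ is ranked directly after the last listed school.

*Proof.* In DA, a student proposes beyond $\ell$ only after every school of $\ell$ has rejected her. So her probability $P_i(\ell)$ of receiving a school of $\ell$ under DA is the same for all reports that begin with $\ell$.

Put $\Delta_i(\ell)=Q_i(\ell\mid\ell)-P_i(\ell)\ge0$. Conditional on $i$ applying,
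$$\begin{aligned}\mathbb E\sum_k\big(q_i(k)-p_i(k)\big)&\le\sum_\ell\Pr[\text{her list begins with }\ell]\,(\Delta_i(\ell)+\varepsilon)\\&\le\frac1\rho\Big(\sum_\ell\Pr[\text{her list is }\ell]\,\Delta_i(\ell)+\varepsilon\Big).\end{aligned}$$
The last sum is the expected increase in her probability of being assigned. Multiply by the probability that she applies and add over $i$. These increases total $\mathbb E(|q|-|p|)\le\mathbb E\,W$. The two rates follow by applying Theorems 1 and 2 to each realization of the lists. ∎

## 5 Conclusions

When the average number of students per school is large, a smart lottery assigns only a vanishing share of additional students, whatever the priorities. It can still improve the schools of a large share of students in markets where stable improvement cycles achieve almost nothing. For fixed schools and priority groups, this is possible exactly when the schools disagree about priorities. Such gains can require substantial aggregate risk, and under condition (5) they come with proportional incentives to misreport.

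**Future Directions.** Theorem 4 gives an open set of economies but does not say how often real districts lie in such a set. The conditions of Theorem 3 can be checked on a single DA outcome, so this can be studied with existing data. We also leave open whether the rates in Theorem 6 are tight, and what the best dependence on $m$ is in Theorem 4(a).

## References

[1] A. Abdulkadiroğlu, P. A. Pathak, and A. E. Roth. Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. *American Economic Review*, 2009.

[2] H. Aziz, P. Biró, G. Csáji, and T. Demeulemeester. Smart lotteries in school choice: Ex-ante Pareto-improvement with ex-post stability. arXiv:2602.10679, 2026.

[3] C. Basteck and L. Ehlers. Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261, 2026.

[4] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

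[5] Y.-K. Che and F. Kojima. Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica*, 2010.

[6] G. Csáji and B. Pejó. Improving random serial dictatorship through correlated lotteries. arXiv:2612.20677, 2026.

[7] A. Erdil. Strategy-proof stochastic assignment. *Journal of Economic Theory*, 2014.

[8] A. Erdil and H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. *American Economic Review*, 2008.

[9] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[10] O. Kesten. School choice with consent. *Quarterly Journal of Economics*, 2010.

[11] O. Kesten and M. U. Ünver. A theory of school-choice lotteries. *Theoretical Economics*, 2015.

[12] Q. Liu and M. Pycia. Ordinal efficiency, fairness, and incentives in large markets. Working paper, 2016.

[13] M. Manea. Asymptotic ordinal inefficiency of random serial dictatorship. *Theoretical Economics*, 2009.

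[14] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] D. G. McVitie and L. B. Wilson. The stable marriage problem. *Communications of the ACM*, 1971.

[17] Y. Okumura. A simple method for school choice lotteries. arXiv:2605.06721, 2026.

[18] S. Vijaykumar. Stability and efficiency of random serial dictatorship. arXiv:2110.07024, 2021.

## A Missing Proofs from Section 4

### Proof of the Lower Bounds in Theorems 1 and 2

We use a market with schools $a,s,t$ of capacities $4c,9c,2c$, and four types.

| Type | List | Priority at | Nominal size |
|---|---|---|---|
| $A$ | $a\succ s$ | $s$ | $4c$ |
| $B$ | $a\succ t$ | none | $4c$ |
| $K$ | $t\succ s$ | $s$ | $8c$ |
| $D$ | $s\succ t$ | $t$ | $c$ |

Suppose each type is within $c/100$ of its nominal size. Let $R$ be the number of $A$-students rejected by $a$. It is hypergeometric with variance $O(c)$ and mean
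$$\mu=|A|\Big(1-\frac{4c}{|A|+|B|}\Big).$$
Put $R^*=11c-|K|-|D|$ and $\sigma=R^*-\mu$.

**Claim 1.** *There is a constant $\kappa>0$ such that the following holds for all large $c$, with $\Lambda=\kappa\sqrt{c\ln c}$. If $\Lambda\le\sigma\le3\Lambda$, then some ex-post stable $q\unrhd p$ has $|q|-|p|\ge\Lambda/5$.*

*Proof.* Let $E$ be the event that $|R-\mu|\le c/10$ and that every $B$-student rejected by $a$ has a worse number than the best $2c$ students of $K$. The two lottery thresholds involved concentrate near $1/2$ and $1/4$. So $E$ fails with probability $e^{-\Omega(c)}$.

On $E$, no $B$-student obtains $t$. Also, school $a$ admits at least $1.8c$ and rejects at least $1.8c$ students of each of $A$ and $B$. We modify two kinds of outcomes.

*Quiet outcomes* are those in $E$ with $R\le R^*-\sigma/2$. They have probability at least $1/2$, by Chebyshev's inequality. School $t$ holds $2c$ students of $K$. School $s$ admits all its applicants and has $R^*-R\ge\sigma/2$ vacancies.

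To modify a quiet outcome, move $w=\lfloor\sigma/2\rfloor$ students of $A$ from $a$ to $s$, and give their seats to unassigned $B$-students. The result is weakly stable and assigns $w$ more students.

*Cascade outcomes* are those in $E$ with $e=R-R^*>0$. By Stirling's formula, for an absolute constant $C$,
$$\Pr[R=j]\ge C^{-1}c^{-1/2}\exp\big(-C(j-\mu)^2/c\big)\qquad\text{when }|j-\mu|\le c/10.$$
Sum this over the first $\lceil\sqrt c\,\rceil$ integers above $R^*$. If $\kappa$ is small enough, cascade outcomes have probability at least $c^{-1/4}$.

Suppose that $s$ rejects $j$ students of $D$ in a cascade outcome. Then $t$ rejects $|K|-2c+j$ students of $K$, so $s$ receives $9c+e+j$ applications. It therefore rejects $e\ge1$ students of $A\cup K$, which forces $j=|D|$. Thus all of $D$ are at $t$, and exactly $e\le c/10$ students of $A\cup K$ are unassigned.

To modify a cascade outcome, move $|D|+e$ students of $A$ from $s$ to $a$, displacing $B$-students. There are enough of both, since $|D|+e<1.2c$. Move $D$ and the $e$ unassigned students of $A\cup K$ to $s$. Give the freed seats at $t$ to displaced $B$-students. All schools remain full, nobody prefers $s$ to her outcome, and no $D$-student prefers $t$. The result is therefore weakly stable.

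Apply the quiet modification with total probability $1/2$. It moves $w/2$ students of $A$ out of $a$ in expectation. Apply the cascade modification with a probability that moves the same expected number into $a$. This is possible because $c^{-1/4}|D|\ge w/2$ for large $c$. Finally, permute each type uniformly.

The expected numbers of $A$ and $B$ at $a$, and of $K$ at $t$, are unchanged. The expected numbers of assigned students of these three types do not fall, and $D$-students only move up. Hence $q\unrhd p$, and $|q|-|p|=w/2\ge\Lambda/5$. ∎

For Theorem 1, use the nominal sizes except that $|K|=8c-\lceil2\Lambda\rceil$. Then $\sigma=\lceil2\Lambda\rceil$, and the gain is $\Omega(\sqrt{c\ln c})$.

For Theorem 2, let $c$ be even and let the four types have $6c$, $6c$, $12c$ and $3c/2$ potential applicants. Given $\lambda$, the value of $\sigma$ at the expected type sizes is $\frac{39}2c(\frac23-\lambda)$. This lies in $[\frac32\Lambda,\frac52\Lambda]$ with probability $\Omega(\Lambda/c)$.

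The realized sizes have standard deviation $O(\sqrt c)=o(\Lambda)$, and $\sigma$ is a Lipschitz function of them near the nominal sizes. For these values of $\lambda$, Claim 1 thus applies with probability tending to one. When it does not apply, keep $p$. The expected gain is $\Omega(\Lambda^2/c)=\Omega(\ln c)$.

In both cases, take $\lfloor m/3\rfloor$ disjoint copies with $c=\Theta(n/m)$, and pad with empty lists and unlisted schools. ∎

### Proof of Theorem 4(a)

Number the common priority classes $0,1,\dots$ from the top. Give a student of class $j$ with number $X_i$ the time $j+X_i$. DA is serial dictatorship in order of time.

Let $T_s$ be the time at which $s$ fills. Let $h_s$ be the least $h$ with $\Pr[T_s\le h]\ge n^{-2}$. Put $h_s=\infty$ if there is no such $h$, and put $h_\varnothing=\infty$.

Suppose $h_s<\infty$. By Lemma 1, changing one lottery number changes the number of vacancies at $s$ at time $h_s$ by at most one. This number is zero with probability at least $n^{-2}$. McDiarmid's inequality [15] says that such a function of $n$ independent variables lies at least $d$ below its mean with probability at most $e^{-2d^2/n}$. Its mean is therefore at most $\sqrt{n\ln n}$.

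Call a student *exceptional* if she takes a school $s$ after time $h_s$, or finds a school $s$ full before time $h_s$. Since $\Pr[T_s<h_s]\le n^{-2}$, the expected number of exceptional students is at most
$$m\sqrt{n\ln n}+m/n\le2m\sqrt{n\ln n}.$$

Let $\phi(s)$ be the number of $s'\in S\cup\{\varnothing\}$ with $h_{s'}>h_s$. Then $0\le\phi\le m$, and $\phi(s)=0$ when $h_s=\infty$. Almost surely, if $i$ is not exceptional and $s\succ_iM(i)$, her time lies strictly between $h_s$ and $h_{M(i)}$. In that case $\phi(s)\ge\phi(M(i))+1$.

Since $q\unrhd p$, we can draw outcomes $Q_i$ with laws $q(i,\cdot)$, jointly with the lottery, so that $Q_i$ is always at least as good as $M(i)$. Then
$$\sum_i\mathbb E\big[\phi(Q_i)-\phi(M(i))\big]\ge\sum_i\Pr[Q_i\ne M(i)]-2m(m+1)\sqrt{n\ln n}.$$
Because $q$ respects capacities, the left side is at most $\sum_s\phi(s)\,\mathbb E\,V_s\le m^2\sqrt{n\ln n}$. Finally, $g_i\le\Pr[Q_i\ne M(i)]$, so $G(q,p)\le5m^2\sqrt{n\ln n}$. ∎
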